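# A Price Threshold for Global Optimality of Online Optimal Power Flow on Lightly Loaded Radial Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the online gradient algorithm of Gan and Low for optimal power flow (OPF) on single-phase radial networks. Its known guarantee of global optimality excludes binding upper voltage limits. We remove this restriction for networks that satisfy an explicit loading bound, independent of the number of buses, and in which upper and lower voltage limits are never active at the same time. Costs are convex, the substation price is positive, and injections range over an arbitrary bounded box. If the marginal costs of the controllable real injections exceed an explicit fraction of the substation price, then OPF has a unique stationary point. For a small barrier weight and an explicit stepsize, the algorithm then converges linearly to the global optimum of the barrier problem, through feasible iterates. This holds even when the second-order cone relaxation is inexact. Without the price condition, we bound the gap between any stationary point and the global optimum. As the loading tends to zero, the price threshold tends to $\sin^2\theta$, where $\theta$ is the largest impedance angle. In this limit both the threshold and the constant in the gap bound are best possible, and below the threshold exact optimization is NP-hard.**

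***Index Terms*—Branch flow model, global optimality, online optimization algorithm, optimal power flow (OPF), voltage limits.**

## I. Introduction

Optimal power flow (OPF) on a distribution feeder can be solved in closed loop: the controller updates the injections, the network settles to a power flow solution, and the measured state determines the next update. Gan and Low [10] carry this out with a projected gradient step on a log-barrier objective. Later feedback methods add tracking guarantees [16] or enforce feasibility by other means [5]. Since OPF is nonconvex, and NP-hard even on trees [13], a basic question for all such methods is how good their limit points are.

Two answers are given in [10], assuming that the substation injection is convex and the squared voltages are concave in the controls. By [10, Theorem 3], the algorithm is globally optimal if, at every local optimum and every bus, the lower voltage barrier pushes at least as hard as the upper one. This excludes binding upper limits, which are the main concern on feeders with distributed generation. For the remaining cases, [10, Theorem 6] compares a local optimum with points whose reactive injections, after a correction, lie strictly inside their bounds. A global optimum need not be such a point, and no such point exists if some bus has a fixed reactive injection.

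The later conditions for global optimality that we know of, for networks of arbitrary size, also imply that the second-order cone (SOCP) relaxation is exact. The classical exactness conditions remove the lower bounds on injections [8] or keep the upper voltage limits inactive [9]; see [14] for a survey. Zhou and Low [19] show that a condition of the first kind also rules out spurious local optima. Dai [7] combines the two mechanisms region by region to prove that all line multipliers at a Karush–Kuhn–Tucker (KKT) point are positive. Exactness, however, is observed to fail once the multipliers of the upper voltage limits become large [3]. Bestuzheva and Hijazi [2] avoid relaxation, but their sufficient condition is for problems with two degrees of freedom.

In this paper we allow the upper voltage multipliers to be arbitrarily large, so that the Lagrangian may have negative curvature. *We show that a line can contribute negative curvature only if the gradient is correspondingly large at every controllable device downstream of it, provided the devices are not too cheap relative to the substation.* The first-order terms then pay for the curvature.

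**Summary and contributions.** We formulate the problem in Section II. Our standing assumptions are a bound on the loading (A1) and convex costs with a positive substation price (A2). Most results also assume that no feasible point has both an upper and a lower voltage limit active (C1). Section III gives an exact expansion of the Lagrangian.

We prove in Section IV that, under A1, A2 and C1, an explicit constant stepsize keeps all iterates a fixed distance from the voltage limits.

Our main results are in Section V. Under an additional price condition (C2), and for a small barrier weight, the algorithm of [10] converges linearly to the unique global optimum from any strictly feasible point (Theorem 6). Loss minimization satisfies C2 whenever the loading is small enough. Without C2, we bound the gap between any stationary point and any feasible point, including the global optimum (Theorem 7).

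We show in Section VI that C2 and the gap bound are tight in the limit of light loading, that C1 cannot be dropped, and that Theorem 6 covers instances whose SOCP value is an arbitrarily small fraction of the optimal cost. We conclude in Section VII.

The theorems of [10] do not assume A1, so ours do not replace them on heavily loaded networks. Under A1 and A2, the convexity and concavity assumed there are proved here, and the global optimality criterion of [10] is a special case of Theorem 7.

## II. Problem Formulation

### A. Model

Consider a tree with root $0$ and other buses $N:=\{1,\dots,n\}$. Let $j^-$ be the parent of bus $j$. We call the line from $j^-$ to $j$ "line $j$". Its impedance $z_j$ has positive real and imaginary parts, and $r_j:=\operatorname{Re}z_j$.

Let $\mathbb P_k\subseteq N$ be the set of lines on the path from $0$ to $k$. Let $\mathbb T_j$ be the subtree rooted at $j$, including $j$, and let $j\wedge k$ be the last bus common to the paths from $0$ to $j$ and to $k$. Put
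$$Z_k:=\sum_{j\in\mathbb P_k}z_j,\qquad d_k:=\sum_{j\in\mathbb P_k}|z_j|,\qquad Z_0=d_0=0 .$$
A superscript $H$ denotes complex conjugation, $\langle u,u'\rangle:=\operatorname{Re}(u^Hu')$, and $t^\pm:=\max\{\pm t,0\}$ for a real number $t$.

Let $s_j=p_j+\mathbf iq_j$ be the injection at bus $j$, $V_j$ its voltage, and $v_j=|V_j|^2$, normalized so that $V_0=1$. Let $I_j$ be the current on line $j$, $\ell_j=|I_j|^2$, and $S_j=V_{j^-}I_j^H$ the sending-end power. The DistFlow equations [1] are, for $j\in N$,
$$S_j=z_j\ell_j-s_j+\sum_{k:\,k^-=j}S_k \tag{1a}$$
$$v_{j^-}-v_j=2\langle z_j,S_j\rangle-|z_j|^2\ell_j \tag{1b}$$
$$v_{j^-}\ell_j=|S_j|^2. \tag{1c}$$
The substation injects $p_0=\sum_{j\in N}(r_j\ell_j-p_j)$. On a tree, solutions of (1) with $v>0$ correspond one to one to phasor solutions $(V,I)$ [8].

The control $x:=(p_j,q_j,\ j\in N)$ lies in a bounded box $X:=\{x:\underline x\le x\le\overline x\}$. A coordinate $x_a$ is *controllable* if $\underline x_a<\overline x_a$, and fixed otherwise. The *loading* of the network is
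$$\xi:=\max_{j\in N}\sum_{k\in N}d_{j\wedge k}\,\hat s_k,\qquad \hat s_k:=\max_{x\in X}|s_k| .$$
The next lemma is a known consequence of the contraction principle [4], [18]. Appendix A recalls the proof.

*Lemma 1 (Power flow solution):* Suppose $0<\epsilon<1$ and $\xi\le\epsilon/(1+\epsilon)^2$. For each $x\in X$ there is exactly one power flow solution with $|V_k|\ge1/(1+\epsilon)$ for all $k$. It satisfies $|V_k-1|\le\epsilon/(1+\epsilon)$ and extends smoothly to a neighborhood of $X$.

We write $p_0(x)$, $v(x)$, and so on for this solution.

### B. Optimal Power Flow (OPF)

Given limits $0<\underline v_k<\overline v_k<\infty$, the problem is
$$\textbf{OPF}:\quad\min_{x\in X}\ C(x):=C_0(p_0(x))+\sum_{j\in N}C_j(p_j)\quad\text{s.t.}\quad\underline v\le v(x)\le\overline v .$$
A point of $X$ is *strictly feasible* if all its voltage inequalities are strict. We assume that such a point exists.

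The impedance angles enter through
$$\rho:=\min_{j\in N}\frac{r_j}{|z_j|},\qquad\chi:=\min_{k\in N}\frac{\operatorname{Im}Z_k}{d_k},\qquad\kappa:=\min\{\rho,\chi\}.$$
We make the following assumptions throughout the paper.

A1: There is an $\epsilon\in(0,1/5)$ with $\xi\le\epsilon/(1+\epsilon)^2$ and $\tau+2\omega(1+\tau)\le\kappa$, where
$$\tau:=\frac{2\epsilon(1+2\epsilon)}{1-2\epsilon(1+2\epsilon)},\qquad\omega:=\frac{\epsilon(1+\epsilon)^2}{1-5\epsilon}.$$

A2: The functions $C_0,\dots,C_n$ are convex and twice continuously differentiable. With $c_j(x):=C_j'(p_j)$ denoting the marginal costs at $x$, we have $c_0(x)>0$ on $X$.

To first order in $\xi$, A1 reads $4\xi\le\kappa$. Since $2\omega(1+\tau)\ge\tau$, it implies
$$\tau\le\kappa/2\le1/2,\qquad(1+\tau)(1+\omega)\le2. \tag{2}$$

## III. Solution Strategy

### A. Modified OPF

As in [10], for $\mu>0$ let OPF($\mu$) be the problem of minimizing
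$$L(x;\mu):=C(x)-\mu\sum_{k\in N}\big(\ln(v_k(x)-\underline v_k)+\ln(\overline v_k-v_k(x))\big)$$
over the strictly feasible points. We give both barriers the same weight. We also write OPF(0) for OPF and set $L(x;0):=C(x)$.

For $\mu>0$, the *multiplier* at a strictly feasible $x$ is
$$\nu_k=\frac{\mu}{\overline v_k-v_k(x)}-\frac{\mu}{v_k(x)-\underline v_k},\qquad k\in N. \tag{3}$$
For $\mu=0$, a multiplier at a feasible $x$ is any $\nu\in\mathbb R^n$ such that $\nu_k>0$ only if $v_k(x)=\overline v_k$, and $\nu_k<0$ only if $v_k(x)=\underline v_k$. Define the Lagrangian
$$\Phi(x;\nu):=C(x)+\nu^Tv(x).$$
If $x,x'$ are feasible for OPF($\mu$) and $\nu$ is a multiplier at $x$, then
$$L(x';\mu)-L(x;\mu)\ge\Phi(x';\nu)-\Phi(x;\nu). \tag{4}$$
For $\mu>0$ this is convexity of the barrier in $v$. For $\mu=0$ it follows from the signs of $\nu$.

*Definition 1:* A feasible point $x^*$ of OPF($\mu$) is *stationary* if it has a multiplier $\nu$ such that $\nabla_x\Phi(x^*;\nu)^T(x-x^*)\ge0$ for all $x\in X$.

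For $\mu>0$ we have $\nabla_x\Phi=\nabla_xL$, and stationary points are what [10] calls local minima. For $\mu=0$ they are the KKT points of OPF.

### B. An Exact Expansion

Given $x,x'\in X$, we mark quantities at $x'$ by a prime and write $\Delta$ for the primed value minus the unprimed one. Define
$$D_j:=v'_{j^-}\left|\frac{S'_j}{v'_{j^-}}-\frac{S_j}{v_{j^-}}\right|^2=\left|I'_j-\frac{V'_{j^-}}{V_{j^-}}I_j\right|^2,\qquad D(x,x'):=\sum_{j\in N}|z_j|D_j . \tag{5}$$
For $\nu\in\mathbb R^n$ define the *potentials*
$$\pi_j^\pm:=2\sum_{k\in N}\nu_k^\pm d_{j\wedge k},\qquad\Pi^\pm:=\max_j\pi_j^\pm .$$
Both $\pi^+$ and $\pi^-$ are nondecreasing along every path away from the root.

*Lemma 2 (Exact expansion):* Assume A1. Let $x\in X$, $c\ge0$, $\nu\in\mathbb R^n$, and $\Psi:=cp_0+\nu^Tv$. There is a $\gamma\in\mathbb R^n$ such that, for all $x'\in X$,
$$\Psi(x')-\Psi(x)=\nabla\Psi(x)^T\Delta x+\sum_j\gamma_jD_j. \tag{6a}$$
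Moreover, for all $j\in N$,
$$\gamma_j\ge|z_j|\big((\rho-\tau)c-(1+\tau)\pi_j^+\big) \tag{6b}$$
$$\Big|\partial_{p_j}\Psi(x)+\mathbf i\,\partial_{q_j}\Psi(x)+c-2\sum_k\nu_kZ_{j\wedge k}\Big|\le\tau(c+\pi_j^++\pi_j^-). \tag{6c}$$

The lemma is proved in Appendix B. The $\gamma_j$ are the multipliers of (1c). Dual proofs of exactness, such as [7], show that they are positive; here they may be negative.

Taking $(c,\nu)=(1,0)$ shows that $p_0$ is convex on $X$. Taking $c=0$ and $\nu$ a negative coordinate vector shows that each $v_k$ is concave and, with (2), that
$$\kappa\,d_{j\wedge k}\ \le\ \partial_{p_j}v_k,\ \partial_{q_j}v_k\ \le\ 3\,d_{j\wedge k}\qquad\text{on }X. \tag{7}$$
Some loading bound is needed for (7), since voltages can fall with increasing export [15].

## IV. Gradient Projection Algorithm

The algorithm of [10] is
$$x(t+1)=\big[x(t)-\eta\nabla_xL(x(t);\mu)\big]_X, \tag{8}$$
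where $[\cdot]_X$ is the projection onto $X$. The stepsize in [10, Theorem 1] is set by a Lipschitz constant of $\nabla_xL$ on $X$. There is no such constant when strictly feasible points approach a voltage limit, so we first confine the iterates. Consider:

C1) No feasible point of OPF has both an active upper voltage limit and an active lower voltage limit.

By (7), C1 holds if $v(\underline x)>\underline v$ or if $v(\overline x)<\overline v$, and each test takes one power flow computation. By Lemma 1, it also holds if all buses have the same limits and the band for $|V_k|$ is wider than $2\epsilon/(1+\epsilon)$.

Call $\overline v_k-v_k$ and $v_k-\underline v_k$ the upper and lower *slacks*. By C1 and compactness there is a $\delta_0>0$ such that, at every feasible point, either all upper slacks or all lower slacks are at least $\delta_0$.

Let $\overline d:=\max_{k\in N}d_k$ and $\underline d:=\min_{k\in N}d_k$. Let $\overline c>0$ bound $\|\nabla C\|_\infty$ on $X$, and let $K_1$ bound the spectral norms of the Hessians of $C,v_1,\dots,v_n$ on $X$. Let $\delta_1$ be the smallest slack at $x(0)$. Define
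$$\delta:=\min\Big\{\frac{\delta_0}2,\ \delta_1,\ \frac{\mu\kappa\underline d}{2\overline c+6n\overline d\mu/\delta_0}\Big\},\qquad K:=K_1\Big(1+\frac{n\mu}\delta\Big)+\frac{36n^2\overline d^{\,2}\mu}{\delta^2},$$
$$\eta_0:=\min\Big\{\frac1K,\ \frac{\delta}{6n\overline d\,(\overline c+3n\overline d\mu/\delta)}\Big\}.$$
For a fixed instance and initial point, $\eta_0=\Theta(\mu)$ as $\mu\downarrow0$.

*Theorem 3 (Local optimality):* Suppose A1, A2 and C1 hold.

1) Every local minimum of OPF is stationary.
2) Let $\mu>0$, let $x(0)$ be strictly feasible, and let $0<\eta\le\eta_0$. Then all slacks are at least $\delta$ on every segment $[x(t),x(t+1)]$, and every limit point of $x(t)$ is stationary for OPF($\mu$).

The theorem is proved in Appendix C. Limiting the step by the slack is a familiar device in safe barrier methods; see, e.g., [17]. Here the monotonicity (7) lets a single stepsize serve for all $t$.

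## V. Optimality Analysis

### A. A Substitute for Convexity

Define the *price ratio* $\beta$ as the largest number in $(-\infty,1]$ such that
$$c_j(x)\ge\beta c_0(x)\quad\text{for all }x\in X\text{ and all controllable }p_j .$$
Thus $\beta=1$ for loss minimization, and also whenever only reactive power is controlled.

To see the role of $\beta$, ignore for a moment $\tau$ and $\pi^-$ in Lemma 2. Then $\gamma_j$ can be negative only where $\pi^+_j>\rho c_0$. On the other hand, $\Phi$ increases in every controllable injection at buses where $\pi_j^+>(1-\beta)c_0/\rho$. If $\beta>1-\rho^2$, the second level is reached first on every path from the root. The next lemma shows that the part of the potential above a given level can be charged to first-order terms.

*Lemma 4 (Truncation):* Assume A1. Let $\nu\in\mathbb R^n$, $M\ge0$, and $\psi_j:=(\pi_j^+-M)^+$. For all $x,x'\in X$,
$$\sum_j\psi_j|z_j|D_j\le2\omega\sum_j\psi_j|\Delta s_j|+\omega M\,D(x,x') \tag{9a}$$
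$$\|\Delta x\|_2^2\le9\Big(\sum_j|z_j|^{-1}\Big)D(x,x'). \tag{9b}$$

The lemma is proved in Appendix D. The constant $\omega$ depends neither on $\nu$ nor on the size of the tree. We now choose the level. Let
$$M_0:=\max\Big\{\frac{1-\beta+\tau}{\rho-\tau},\ \frac{\tau}{\chi-\tau}\Big\},\qquad\Gamma:=\tau+(1+\tau)(1+\omega)M_0 .$$
For $x\in X$ and $\nu\in\mathbb R^n$ let
$$M:=\min\{\Pi^+,\ c_0(x)M_0+3\Pi^-/\kappa\},\qquad w(x,\nu):=(\rho-\tau)c_0(x)-(1+\tau)(1+\omega)M .$$

*Lemma 5 (First-order lower bound):* Assume A1 and A2. Let $x,x'\in X$, $\nu\in\mathbb R^n$, and $g:=\nabla_x\Phi(x;\nu)$. Then
$$\Phi(x';\nu)-\Phi(x;\nu)\ge2\sum_{a=1}^{2n}\min\{g_a\Delta x_a,0\}+w(x,\nu)\,D(x,x'). \tag{10}$$

*Proof:* Apply Lemma 2 with $c=c_0:=c_0(x)$. By convexity of $C_0,\dots,C_n$, the left side of (10) is at least $g^T\Delta x+\sum_j\gamma_jD_j$. Use (6b), the bound $\pi_j^+\le M+\psi_j$, (9a), and $2\omega(1+\tau)\le\kappa-\tau$ to obtain
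$$\sum_j\gamma_jD_j\ge wD-(\kappa-\tau)\sum_j\psi_j|\Delta s_j| .$$
Suppose $\psi_j>0$. Then $M<\Pi^+$, so $M=c_0M_0+3\Pi^-/\kappa$. By (2), $(1+\tau)/(\kappa-\tau)\le3/\kappa$. Since $\rho d_k\le\operatorname{Re}Z_k\le d_k$ and $\chi d_k\le\operatorname{Im}Z_k\le d_k$, the estimate (6c) gives
$$\partial_{q_j}\Phi\ge(\chi-\tau)\pi_j^+-\tau c_0-(1+\tau)\Pi^-\ge(\kappa-\tau)\psi_j$$
and, if $p_j$ is controllable,
$$\partial_{p_j}\Phi\ge(\rho-\tau)\pi_j^+-(1-\beta+\tau)c_0-(1+\tau)\Pi^-\ge(\kappa-\tau)\psi_j .$$
Fixed coordinates have $\Delta x_a=0$. Hence $(\kappa-\tau)\sum_j\psi_j|\Delta s_j|\le\sum_a|g_a\Delta x_a|$, and (10) follows from $t-|t|=2\min\{t,0\}$. ■

Under C1 the multipliers can be removed from $w$. Let $\nu$ be a multiplier at a feasible point $x$ of OPF($\mu$), $\mu\ge0$. By the definition of $\delta_0$, one of $\Pi^+$ and $\Pi^-$ is at most $2n\overline d\mu/\delta_0$. Therefore $M\le c_0(x)M_0+6n\overline d\mu/(\kappa\delta_0)$, and by (2),
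$$w(x,\nu)\ge c_0(x)(\rho-\Gamma)-K_0\mu,\qquad K_0:=\frac{12n\overline d}{\kappa\delta_0}. \tag{11}$$

### B. Global Optimality

Consider the price condition:

C2) $\Gamma<\rho$.

When it holds, let $\underline c:=\min_Xc_0$ and
$$\mu_0:=\frac{\underline c\,(\rho-\Gamma)}{2K_0},\qquad\sigma:=\frac{\underline c\,(\rho-\Gamma)}{18\sum_j|z_j|^{-1}} .$$

*Theorem 6 (Global optimality):* Suppose A1, A2, C1 and C2 hold, and $0\le\mu\le\mu_0$.

1) OPF($\mu$) has exactly one stationary point $x^*_\mu$. It is the unique global minimum, and $C(x^*_\mu)\le C(x^*_0)+n\mu$.
2) Let $\mu>0$, let $x(0)$ be strictly feasible, and let $0<\eta\le\min\{\eta_0,1/\sigma\}$. Then the iterates of (8) are strictly feasible and
$$\sigma\|x(t)-x^*_\mu\|_2^2\le L(x(t);\mu)-L(x^*_\mu;\mu)\le\Big(1-\frac{\sigma\eta}2\Big)^t\big(L(x(0);\mu)-L(x^*_\mu;\mu)\big).$$
3) Fix the instance and a strictly feasible $x(0)$. For small $\zeta>0$, the choice $\mu=\zeta/(2n)$, $\eta=\min\{\eta_0,1/\sigma\}$ reaches a cost within $\zeta$ of the global optimum of OPF in $O(\zeta^{-1}\ln\zeta^{-1})$ iterations.

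The theorem is proved in Appendix E. We make two remarks on its conditions.

First, $\Gamma\to(1-\beta)/\rho$ as $\epsilon\to0$. Write $\rho=\cos\theta$, where $\theta$ is the largest impedance angle. If
$$\beta>\sin^2\theta, \tag{12}$$
then A1 and C2 hold for all loadings below a bound that depends only on $\beta$, $\rho$ and $\chi$.

Second, the admissible loadings are explicit. Table I lists three cases, obtained by evaluating the formulas above. By Lemma 1, $\xi$ bounds the relative voltage deviation to first order. A substation held at 1.03 per unit with an upper limit of 1.05 leaves less than 2% of headroom, so upper limits can bind in each of these cases.

**TABLE I.** Cases in which A1 and C2 hold

| reactance-to-resistance ratio of the lines | $\beta\ge$ | $\xi\le$ | $\epsilon$ | $\Gamma\le$ | $\rho\ge$ |
|---|---|---|---|---|---|
| 1 | 1 | 0.061 | 0.070 | 0.681 | 0.707 |
| anywhere in $[1/2,2]$ | 1 | 0.038 | 0.042 | 0.437 | 0.447 |
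| 1/2 | 0.6 | 0.038 | 0.042 | 0.834 | 0.894 |

### C. Suboptimality Bound

Condition C2 fails, for example, when generation of zero marginal cost can be curtailed. Lemma 5 then still limits the cost of stopping at a stationary point.

*Theorem 7 (Suboptimality bound):* Assume A1 and A2. Let $\mu\ge0$, let $x^*$ be stationary for OPF($\mu$) with multiplier $\nu$, and let $x'$ be any feasible point of OPF.

1) $C(x^*)-C(x')\le n\mu-w(x^*,\nu)D(x^*,x')$. If $w(x^*,\nu)\ge0$, then $x^*$ is a global minimum of OPF($\mu$).
2) If C1 holds, then
$$C(x^*)-C(x')\le n\mu+\big(c_0(x^*)(\Gamma-\rho)+K_0\mu\big)D(x^*,x'). \tag{13}$$

The theorem is proved in Appendix E. The criterion of [10, Theorem 3] is $\nu\le0$. In that case $M=0$ and $w>0$, so the criterion is contained in the first assertion.

The bound (13) involves no multipliers and requires no margin at $x'$. By (5) and Lemma 1,
$$\rho\,D(x^*,x')\le2(1+\epsilon)^4\sum_jr_j\big(\ell_j(x^*)+\ell_j(x')\big),$$
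so for $\mu=0$ the gap is at most a constant times the cost of the line losses at the two points.

## VI. Tightness and Relation to Convex Relaxation

In this section all lines have the same impedance angle $\theta\in(0,\pi/2)$. Each result concerns a family of instances with linear costs, $c_0\equiv1$, and $\xi=O(h)$, where $h>0$ is a small parameter. We take $\epsilon=2\xi$, so that A1 and A2 hold for small $h$.

*Theorem 8 (Tightness):*

1) Let $\beta<\sin^2\theta$. For all small $h$ there is a four-bus instance with price ratio $\beta$ that satisfies C1, and in which OPF has a strict local minimum $x^*$ and a feasible point $x'$ with
$$C(x^*)-C(x')=(1-o(1))(\Gamma-\rho)D(x^*,x')>0\qquad(h\to0).$$
2) Let $\beta<\sin^2\theta$, with $\beta$, $\cos\theta$ and $\sin\theta$ rational. Deciding whether the optimal value of OPF is at most a given rational number is NP-hard for instances with price ratio $\beta$ that satisfy A1, A2 and C1. This remains true under any fixed positive upper bound on $\xi$.
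3) For all small $h$ there is a three-bus instance that satisfies C2 but not C1, and in which OPF($\mu$) has, for every $\mu\ge0$, a local minimum whose cost exceeds the optimal value of OPF by at least $h\sin\theta$.

Thus the threshold in (12) cannot be lowered, and (13) is asymptotically attained at $\mu=0$. The second assertion is proved by reduction from PARTITION, so it concerns exact optimization only. Hardness on trees without these restrictions is due to [13].

The SOCP relaxation of OPF replaces (1c) by $v_{j^-}\ell_j\ge|S_j|^2$. The next result shows that the hypotheses of Theorem 6 do not imply its exactness.

*Theorem 9 (Inexact relaxation):* For all small $h$ there is a four-bus loss minimization instance that satisfies A1, A2, C1 and C2, and in which the optimal value of the SOCP relaxation is $O(h^2)$ times the positive optimal value of OPF.

Both theorems are proved in Appendix F.

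## VII. Conclusions

We have analyzed the online gradient algorithm of [10] on lightly loaded radial networks whose upper and lower voltage limits are not active together. Above an explicit price threshold it converges linearly to the global optimum of the barrier problem, for a small barrier weight and stepsize, whether or not upper limits bind. Below the threshold its suboptimality is controlled by the line losses. Both statements are tight as the loading tends to zero.

We do not claim that the loading bound A1 is sharp. The exact threshold at a given positive loading remains open, as do extensions to multiphase networks and to the approximate gradients of [10].

## Appendix A
## Proof of Lemma 1: Power Flow Solution

*Proof:* Kirchhoff's and Ohm's laws read $I_j=-\sum_{k\in\mathbb T_j}(s_k/V_k)^H$ and $V_j=V_{j^-}-z_jI_j$. Equivalently,
$$V_j=1+\sum_kZ_{j\wedge k}(s_k/V_k)^H .$$
The right side maps the closed set $\{|V_k|\ge1/(1+\epsilon)\ \forall k\}$ into its subset $\{|V_k-1|\le\epsilon/(1+\epsilon)\ \forall k\}$. In the maximum norm, its Lipschitz constant and the norm of its derivative on this set are at most $(1+\epsilon)^2\xi\le\epsilon<1$. The contraction principle and the implicit function theorem give the claims. ■

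We record some estimates for later use. Put
$$b_k:=(1+\epsilon)^2\hat s_k,\qquad B_j:=\sum_{k\in\mathbb T_j}b_k,\qquad Y_j:=S_j/v_{j^-}=(I_j/V_{j^-})^H .$$
Then $(1+\epsilon)^{-1}\le|V_k|\le1+\epsilon$, $|I_j|\le B_j/(1+\epsilon)$, $|Y_j|\le B_j$, and
$$\sum_kd_{k\wedge m}b_k=\sum_{j\in\mathbb P_m}|z_j|B_j\le\epsilon. \tag{14}$$
Also $\sum_{j\in\mathbb T_l}|z_j|B_j^2=\sum_{k\in\mathbb T_l}b_k\sum_{j\in\mathbb T_l\cap\mathbb P_k}|z_j|B_j\le\epsilon B_l$. Hence
$$\sum_j|z_j|B_j^2d_{j\wedge m}=\sum_{l\in\mathbb P_m}|z_l|\sum_{j\in\mathbb T_l}|z_j|B_j^2\le\epsilon^2. \tag{15}$$
Finally, whichever of $k\wedge j$ and $j\wedge m$ is closer to the root lies on the paths to both $k$ and $m$. Therefore
$$d_{k\wedge j}\,d_{j\wedge m}\le d_{k\wedge m}\,(d_{k\wedge j}+d_{j\wedge m}). \tag{16}$$
This holds for any nonnegative line lengths in place of $|z_j|$. It is the tree form of the 3G inequality of potential theory [6].

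## Appendix B
## Proof of Lemma 2: Exact Expansion

*Proof:* Summing (1a) over subtrees and (1b) along paths gives
$$S_j=\sum_{m\in\mathbb T_j}(z_m\ell_m-s_m),\qquad v_k=1+2\sum_m\langle Z_{k\wedge m},s_m\rangle-\sum_mH_{km}\ell_m ,$$
where $H_{km}:=\langle Z_{k\wedge m}+Z_{k\wedge m^-},z_m\rangle$. The real and imaginary parts of each $Z_l$ are at least $\kappa d_l$, so
$$\kappa|z_m|d_{k\wedge m}\le H_{km}\le2|z_m|d_{k\wedge m}. \tag{17}$$
It follows from these formulas that
$$\Delta\Psi=\sum_m\gamma^0_m\Delta\ell_m+\sum_m\langle G^0_m,\Delta s_m\rangle,$$
with $\gamma_m^0:=cr_m-\sum_k\nu_kH_{km}$ and $G_m^0:=-c+2\sum_k\nu_kZ_{k\wedge m}$.

Expanding the square in (5) and using (1c) at both points gives
$$D_j=\Delta\ell_j-2\langle Y_j,\Delta S_j\rangle+|Y_j|^2\Delta v_{j^-}.$$
Hence, for every $\gamma\in\mathbb R^n$,
$$\sum_j\gamma_jD_j=\sum_m(\gamma-A\gamma)_m\Delta\ell_m+\sum_m\langle e_m(\gamma),\Delta s_m\rangle,$$
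where
$$(A\gamma)_m:=2\sum_{j\in\mathbb P_m}\gamma_j\langle Y_j,z_m\rangle+\sum_j\gamma_j|Y_j|^2H_{j^-m},$$
$$e_m(\gamma):=2\sum_{j\in\mathbb P_m}\gamma_jY_j+2\sum_j\gamma_j|Y_j|^2Z_{j^-\wedge m}.$$
If $\gamma-A\gamma=\gamma^0$, then
$$\Delta\Psi=\sum_m\langle G^0_m-e_m(\gamma),\Delta s_m\rangle+\sum_j\gamma_jD_j.$$
This identity also holds for $x'$ in a neighborhood of $x$, and $D_j=O(\|\Delta x\|^2)$. So $G^0_m-e_m(\gamma)=\partial_{p_m}\Psi+\mathbf i\,\partial_{q_m}\Psi$, which gives (6a).

It remains to solve for $\gamma$ and bound it. Suppose first that $c>0$. Let $u_j:=c+\pi_j^++\pi_j^-$ and $\|\gamma\|:=\max_j|\gamma_j|/(|z_j|u_j)$. Both $|(A\gamma)_m|/|z_m|$ and $|e_m(\gamma)|$ are at most
$$2\|\gamma\|\Big(\sum_{j\in\mathbb P_m}u_j|z_j|B_j+\sum_ju_j|z_j|B_j^2d_{j\wedge m}\Big).$$
The first sum is at most $\epsilon u_m$, by (14) and because $u$ is nondecreasing along $\mathbb P_m$. For the second, (15) and (16) give
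$$\sum_jd_{k\wedge j}|z_j|B_j^2d_{j\wedge m}\le2\epsilon^2d_{k\wedge m}.$$
Since $u_j=c+2\sum_k|\nu_k|d_{k\wedge j}$, the second sum is at most $2\epsilon^2u_m$.

Thus $A$ has norm at most $2\epsilon(1+2\epsilon)=\tau/(1+\tau)<1$. By (17), $\|\gamma^0\|\le1$. The equation $\gamma-A\gamma=\gamma^0$ therefore has a unique solution, which satisfies $\|\gamma\|\le1+\tau$ and
$$|\gamma_m-\gamma^0_m|\le\tau|z_m|u_m,\qquad|e_m(\gamma)|\le\tau u_m .$$
As $A$ does not depend on $c$, these bounds extend to $c=0$ by continuity. The second is (6c). The first, with (17), gives
$$\gamma_m/|z_m|\ge(\rho-\tau)c-(1+\tau)\pi_m^++(\kappa/2-\tau)\pi_m^-,$$
and (6b) follows from (2). ■

## Appendix C
## Proof of Theorem 3: Local Optimality

*Proof:* Say that a coordinate $p_j$ or $q_j$ *affects* bus $k$ if $d_{j\wedge k}>0$. In that case $d_{j\wedge k}\ge\underline d$. By (7), $v_k$ is strictly increasing in the coordinates that affect $k$ and independent of the others.

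For the first assertion, let $x^*$ be a local minimum. By C1 we may suppose that no lower voltage limit is active; the other case is symmetric, with $\overline x$ in place of $\underline x$. The Fritz John conditions give $\lambda\ge0$ and $\nu\ge0$, not both zero, with $\nu$ supported on the active limits and
$$\Big(\lambda\nabla C(x^*)+\sum_k\nu_k\nabla v_k(x^*)\Big)^T(x-x^*)\ge0,\qquad x\in X.$$
If the limit at $k$ is active, some coordinate that affects $k$ is above its lower bound. Otherwise $v_k\ge\overline v_k$ on all of $X$, and no point would be strictly feasible. Hence $\nabla v_k(x^*)^T(\underline x-x^*)<0$ for every active $k$. This forces $\lambda>0$, so $x^*$ is stationary.

For the second assertion, let $X_\delta$ be the compact set of points of $X$ at which all slacks are at least $\delta$. It contains $x(0)$. Let $x\in X_\delta$, $g:=\nabla_xL(x;\mu)$, and $\hat x:=[x-\eta g]_X$. By (3) and (7), $|g_a|\le\overline c+3n\overline d\mu/\delta$. Along the segment $[x,\hat x]$, each $v_k$ therefore changes by at most
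$$6n\overline d\,\eta\,(\overline c+3n\overline d\mu/\delta)\le\delta.$$
So a slack that is at least $2\delta$ at $x$ stays at least $\delta$.

Suppose the upper slack at $k$ is less than $2\delta$. Since $2\delta\le\delta_0$, all lower slacks are at least $\delta_0$. For each coordinate $a$ that affects $k$,
$$g_a\ge-\overline c+\frac{\mu\kappa\underline d}{2\delta}-\frac{3n\overline d\mu}{\delta_0}\ge0 .$$
None of these coordinates increases, so this slack does not decrease along the segment. A lower slack less than $2\delta$ is treated symmetrically. Hence $[x,\hat x]\subseteq X_\delta$.

On $X_\delta$ the barrier at bus $k$, as a function of $v_k$, has first and second derivatives bounded by $\mu/\delta$ and $2\mu/\delta^2$. Also $\|\nabla v_k\|_2^2\le18n\overline d^{\,2}$. The Hessian of $L$ thus has norm at most $K\le1/\eta$ on the segment, and
$$L(\hat x;\mu)-L(x;\mu)\le\min_{y\in X}\Big\{g^T(y-x)+\frac{\|y-x\|_2^2}{2\eta}\Big\}\le-\frac{\|\hat x-x\|_2^2}{2\eta}. \tag{18}$$
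Here we used that $\hat x$ attains the minimum and that $g^T(\hat x-x)\le-\|\hat x-x\|_2^2/\eta$.

Since $L$ is bounded below on $X_\delta$, (18) implies $x(t+1)-x(t)\to0$. The update map is continuous on $X_\delta$, so every limit point is a fixed point of (8), that is, a stationary point. ■

## Appendix D
## Proof of Lemma 4: Truncation

*Proof:* The idea is to relate $D_j$ to the injections by a Green identity, and then to cut the tree where $\pi^+$ crosses the level $M$. Only $\nu^+$ matters, so assume $\nu\ge0$ and write $\pi:=\pi^+$, with $\pi_0=0$.

*Step 1: A Green identity.* Let
$$J_j:=V_{j^-}I_j'-V'_{j^-}I_j=V_jI_j'-V_j'I_j,\qquad f_j:=|J_j|,\qquad F_k:=\sum_{j\in\mathbb P_k}|z_j|f_j .$$
The two expressions for $J_j$ agree by Ohm's law. We have $D_j=f_j^2/v_{j^-}$ and $f_j\le2B_j$, so $F_k\le2\epsilon$ by (14).

Let $u_k:=|V_k'|/|V_k|$. Ohm's law gives
$$\frac{V'_j}{V_j}-\frac{V'_{j^-}}{V_{j^-}}=-\frac{z_jJ_j}{V_{j^-}V_j}.$$
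Summing along $\mathbb P_k$ gives $|u_k-1|\le(1+\epsilon)^2F_k$. Exchanging $x$ and $x'$ gives the same bound for $|1/u_k-1|$.

By Kirchhoff's current law,
$$J_k-\sum_{m:\,m^-=k}J_m=V_kV_k'\Big(\frac{s_k}{v_k}-\frac{s'_k}{v_k'}\Big)^H .$$
The modulus of this number is $a_k:=|s_k'/u_k-u_ks_k|$. Now
$$s_k'/u_k-u_ks_k=\Delta s_k/u_k+(1/u_k-u_k)s_k=u_k\Delta s_k+(1/u_k-u_k)s_k' .$$
One of $u_k$ and $1/u_k$ is at most one and the other is at least one. Hence
$$\big|a_k-|\Delta s_k|\big|\le\hat s_k|u_k-1/u_k|\le2b_kF_k.$$
This has two consequences. First, summing the current law over $\mathbb T_j$,
$$f_j\le\sum_{k\in\mathbb T_j}\big(|\Delta s_k|+2b_kF_k\big). \tag{19}$$
Second, since $\sum_ka_k\le2\sum_jf_j$,
$$\sum_k|\Delta s_k|\le2\sum_jf_j+2\sum_j|z_j|B_jf_j\le2(1+\epsilon)\sum_jf_j .$$
Let $E:=\sum_j|z_j|f_j^2$, so that $E\le(1+\epsilon)^2D$. The Cauchy–Schwarz inequality and $4(1+\epsilon)^4\le9$ now give (9b).

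*Step 2: Cutting at level $M$.* Define $t_j\in[0,1]$ by
$$t_j:=\begin{cases}0,&\pi_j\le M\\(\pi_j-M)/(\pi_j-\pi_{j^-}),&\pi_{j^-}\le M<\pi_j\\1,&M<\pi_{j^-}.\end{cases}$$
Let $d^1$ and $d^0$ be the path lengths obtained from the line lengths $t_j|z_j|$ and $(1-t_j)|z_j|$, respectively. Since $\pi_j-\pi_{j^-}=2|z_j|\sum_{k\in\mathbb T_j}\nu_k$,
$$\psi_j=2\sum_k\nu_kd^1_{j\wedge k},\qquad2\sum_k\nu_kd^0_{j\wedge k}=\min\{\pi_j,M\}\le M. \tag{20}$$
Put $F^0_k:=\sum_{j\in\mathbb P_k}(1-t_j)|z_j|f_j$. If $t_j>0$, or equivalently $\psi_j>0$, then $t_k=1$ on $\mathbb T_j\setminus\{j\}$, so $F^0$ is constant on $\mathbb T_j$. In particular,
$$d^1_{k\wedge m}>0\quad\Longrightarrow\quad F^0_k=F^0_m. \tag{21}$$

*Step 3: The part below the level.* We use the Schur test. Let
$$U:=\sum_k\nu_k(F^0_k)^2=\sum_j(1-t_j)|z_j|f_j\sum_{k\in\mathbb T_j}\nu_kF_k^0.$$
By the Cauchy–Schwarz inequality, the bound $2F^0_kF^0_m\le(F^0_k)^2+(F^0_m)^2$, and (20),
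$$U^2\le E\sum_{k,m}d^0_{k\wedge m}\nu_k\nu_mF_k^0F_m^0\le E\sum_k\nu_k(F_k^0)^2\sum_m\nu_md^0_{k\wedge m}\le\frac{ME}2\,U .$$
So $2U\le ME$. With (20), (21) and (15) this gives
$$\sum_j\psi_j|z_j|B_j^2(F_j^0)^2=2\sum_k\nu_k(F_k^0)^2\sum_jd^1_{j\wedge k}|z_j|B_j^2\le\epsilon^2ME. \tag{22}$$

*Step 4: The part above the level.* Let
$$R_k:=\Big(F_k-\frac{F^0_k}{1-2\epsilon}\Big)^+,\qquad e_k:=|\Delta s_k|+2b_kR_k,\qquad W:=\sum_k\psi_k|\Delta s_k| .$$
If $t_j>0$, then (19) and the constancy of $F^0$ on $\mathbb T_j$ give
$$f_j\le\sum_{k\in\mathbb T_j}e_k+\frac{2B_jF_j^0}{1-2\epsilon}. \tag{23}$$
Multiply (23) by $t_j|z_j|$ and sum over $j\in\mathbb P_k$. Using (14), we obtain
$$F_k-F_k^0\le\sum_md^1_{k\wedge m}e_m+\frac{2\epsilon F_k^0}{1-2\epsilon},$$
and therefore $R_k\le\sum_md^1_{k\wedge m}e_m$. By (20), (16) applied to $d^1$, and (14),
$$\sum_k\psi_kb_kd^1_{k\wedge m}=2\sum_l\nu_l\sum_kb_kd^1_{l\wedge k}d^1_{k\wedge m}\le2\epsilon\psi_m .$$
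Hence $\sum_k\psi_ke_k\le W+4\epsilon\sum_m\psi_me_m$, that is,
$$\sum_k\psi_ke_k\le\frac W{1-4\epsilon}. \tag{24}$$

*Step 5: Combining the parts.* Let $Q:=\sum_j\psi_j|z_j|f_j^2$. Multiply (23) by $\psi_j|z_j|f_j$ and sum over $j$. As $\psi$ is nondecreasing along paths, $\sum_{j\in\mathbb P_k}\psi_j|z_j|f_j\le\psi_kF_k\le2\epsilon\psi_k$. Apply (24) to the first term, and the Cauchy–Schwarz inequality with (22) to the second:
$$Q\le\frac{2\epsilon W}{1-4\epsilon}+\frac{2\epsilon\sqrt{QME}}{1-2\epsilon}\le\frac{2\epsilon W}{1-4\epsilon}+\frac{\epsilon(Q+ME)}{1-2\epsilon}.$$
Solving for $Q$,
$$Q\le\frac{2\epsilon(1-2\epsilon)W}{(1-3\epsilon)(1-4\epsilon)}+\frac{\epsilon ME}{1-3\epsilon}\le\frac{\epsilon\,(2W+MD)}{1-5\epsilon}.$$
The last step uses $E\le(1+\epsilon)^2D$ together with
$$(1-2\epsilon)(1-5\epsilon)\le(1-3\epsilon)(1-4\epsilon),\qquad(1+\epsilon)^2(1-5\epsilon)\le1-3\epsilon.$$
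The left side of (9a) is at most $(1+\epsilon)^2Q$, which proves (9a). ■

## Appendix E
## Proofs of Theorems 6 and 7: Global Optimality and Suboptimality Bound

*Proof of Theorem 7:* Since $X$ is a box, stationarity implies $g_a\Delta x_a\ge0$ for each coordinate $a$. Lemma 5 therefore gives
$$\Phi(x';\nu)-\Phi(x^*;\nu)\ge w(x^*,\nu)D(x^*,x').$$
If $w\ge0$, global optimality follows from (4).

Next, $\nu_k\Delta v_k\le\mu$ for every $k$. For $\mu=0$ this is the sign condition on $\nu$. For $\mu>0$, (3) bounds $\nu_k\Delta v_k$ by $\mu|\Delta v_k|$ divided by the slack at $x^*$ on the side toward which $v_k$ moves. That slack is at least $|\Delta v_k|$ because $x'$ is feasible. Summing over $k$ proves the first assertion. The second follows from (11). ■

*Proof of Theorem 6:* By (11), $w\ge\underline c(\rho-\Gamma)/2>0$ at every feasible point $x$ of OPF($\mu$) and every multiplier there. Combining (4), (10) and (9b), for every feasible point $x'$ of OPF($\mu$),
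$$L(x';\mu)-L(x;\mu)\ge2\sum_a\min\{g_a\Delta x_a,0\}+\sigma\|\Delta x\|_2^2. \tag{25}$$
At a stationary $x$ the sum vanishes, so $x$ is the unique global minimum. A global minimum exists because the sublevel sets are compact. It is stationary by first-order optimality if $\mu>0$, and by Theorem 3 if $\mu=0$. The bound on $C(x_\mu^*)$ follows from Theorem 7. This proves the first assertion, and also the left inequality in the second.

Now let $x=x(t)$, $x'=x^*_\mu$, and $G:=L(x;\mu)-L(x';\mu)$. Define $u\in\mathbb R^{2n}$ by $u_a:=\Delta x_a$ if $g_a\Delta x_a<0$, and $u_a:=0$ otherwise. By (25),
$$g^Tu\le-\tfrac12\big(G+\sigma\|u\|_2^2\big).$$
Since $\sigma\eta\le1$ and $X$ is a box, $y:=x+\sigma\eta u$ lies in $X$. Substituting it in (18) gives
$$L(x(t+1);\mu)-L(x(t);\mu)\le\sigma\eta\,g^Tu+\tfrac12\sigma^2\eta\|u\|_2^2\le-\tfrac12\sigma\eta G .$$
With Theorem 3, this proves the second assertion. The passage from such a decrease to a linear rate is the proximal Polyak–Łojasiewicz argument of [12].

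For the third assertion, $L(x(0);\mu)-L(x^*_\mu;\mu)$ stays bounded as $\mu\downarrow0$, because the slacks are bounded above. Also $\eta=\Theta(\mu)$, and $C$ is Lipschitz on $X$. By the second assertion, $|C(x(t))-C(x^*_\mu)|\le\zeta/2$ after $O(\zeta^{-1}\ln\zeta^{-1})$ iterations. Finally $n\mu=\zeta/2$. ■

## Appendix F
## Proofs of Theorems 8 and 9: Tightness and Inexact Relaxation

Let $z:=e^{\mathbf i\theta}$ and $r:=\cos\theta$. Voltage limits that are not specified are $\underline v_k=1/2$ and $\overline v_k=2$; they are never active for small $h$. Implied constants depend only on $\theta$ and $\beta$. By Lemma 1 with a fixed value of $\epsilon$, any power flow solution with voltage magnitudes $1+O(h)$ is the solution that defines OPF.

*Proof of Theorem 8:* The first two assertions use the same type of network. Bus 1 is joined to the root by a line of impedance $z$, and $s_1=0$. Buses $j=2,\dots,n$ are joined to bus 1 by lines of impedance $z/\alpha_j$, where $\alpha_j>0$ and $\sum_j\alpha_j=1$. Their injections are $s_j=\alpha_jt_j$ with real $t_j\in[0,h]$. The cost is $p_0+\beta\sum_{j\ge2}p_j$. The only limit that can be active is $\overline v_1=1+O(h)$, chosen below. Thus $\xi\le2h$ and C1 holds. In both constructions $\overline v_1>1$, so $x=0$ is strictly feasible.

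By Lemma 2, $\partial_{p_j}C\le\beta-1+\tau<0$ for $j\ge2$ and small $h$. By (7), $v_1$ is strictly increasing in each $t_j$. We call $\{x\in X:v_1(x)=\overline v_1\}$ the *face*.

Write $\ell_j=\alpha_j^2\lambda_j$ for $j\ge2$, so that $\lambda_j=O(h^2)$. Let $T:=\sum_j\alpha_jt_j$ and $\Lambda:=\sum_j\alpha_j\lambda_j$. Equations (1) become
$$v_1\lambda_j=\lambda_j^2-2rt_j\lambda_j+t_j^2,\qquad j\ge2 \tag{26a}$$
$$v_1\ell_1=|z\Lambda-T|^2,\qquad v_1=1+2rT-2\Lambda-\ell_1, \tag{26b}$$
with $v_j=v_1+2rt_j-\lambda_j$, and the cost is
$$C=-(1-\beta)T+r(\Lambda+\ell_1).$$
On the face, (26a) gives $\lambda_j=\lambda(t_j)$ for a smooth function $\lambda$ with $\lambda(0)=\lambda'(0)=0$ and $\lambda''=2+O(h)$ on $[0,h]$.

Consider two solutions $(T,\Lambda,\ell_1)$ of (26b) with $v_1=\overline v_1$, $T=O(h)$ and $\Lambda=O(h^2)$. Their difference satisfies $|\Delta\ell_1|=O(h)(|\Delta T|+|\Delta\Lambda|)$ and $2r\Delta T=2\Delta\Lambda+\Delta\ell_1$. Hence
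$$\Delta T=\Big(\frac1r+O(h)\Big)\Delta\Lambda,\qquad\Delta C=-\big(k_0+O(h)\big)\Delta\Lambda,\qquad k_0:=\frac{\sin^2\theta-\beta}r>0. \tag{27}$$
Note also that $\Gamma-\rho\to k_0$ as $h\to0$.

*First assertion.* Take $n=3$, $\alpha_2=\alpha_3=1/2$, and restrict $t_2$ to $[0,h/2]$. Let $x^*$ be given by $(t_2,t_3)=(h/2,\ h/2-h^{3/2})$, and set $\overline v_1:=v_1(x^*)$.

Any other point of the face has $\Delta t_2<0$ relative to $x^*$, by strict monotonicity of $v_1$. If the point is close to $x^*$, the mean value theorem gives $\tilde t_2>\tilde t_3$ with
$$2\Delta\Lambda=\big(\lambda'(\tilde t_2)-\lambda'(\tilde t_3)\big)\Delta t_2+2\lambda'(\tilde t_3)\Delta T .$$
The first term on the right is negative, and the second is $O(h)\Delta\Lambda$ by (27). So $\Delta\Lambda<0$ and $\Delta C>0$. A feasible point near $x^*$ that is off the face can be moved to a nearby point of the face by raising $t_3$, which strictly lowers its cost. Hence $x^*$ is a strict local minimum.

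Since $v_1=1+2rT+O(h^2)$, the point $(t_2,t_3)=(0,h)$ violates the limit, while $(0,0)$ satisfies it. So the face contains a point $x'$ with $t_2=0$, and this point has $t_3=(1+o(1))h$. The values of $\Lambda$ at $x^*$ and $x'$ are $(1+o(1))h^2/4$ and $(1+o(1))h^2/2$. By (27),
$$C(x^*)-C(x')=(k_0+o(1))\,h^2/4 .$$
For $j=2,3$ we have $|z_j|=2$ and $Y_j=-t_j/2+O(h^2)$, so $D_j=(1+o(1))h^2/16$. Also $Y_1=-T+O(h^2)$ and $\Delta T=O(h^2)$, so $D_1=O(h^4)$. Thus $D(x^*,x')=(1+o(1))h^2/4$, as required.

*Second assertion.* PARTITION asks whether given positive integers $A_2,\dots,A_n$ have a subset whose sum is half the total. It is NP-complete [11]. Fix a sufficiently small rational $u>0$, independent of the instance, and set
$$\alpha_j:=\frac{A_j}{\sum_kA_k},\qquad h:=\frac u{1-3ru+9u^2/4},\qquad\overline v_1:=1+rh-\frac{5uh}4 .$$
All data are rational and of polynomial size. Substitution in (26a) shows that $\lambda(h)=uh$. Substitution in (26b) shows that the reference triple
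$$(T,\Lambda,\ell_1)=(h/2,\ uh/2,\ uh/4)$$
is a solution with $v_1=\overline v_1$. Its cost is $C^\circ:=-(1-\beta)h/2+3ruh/4$.

The point with all $t_j=h$ has $v_1=1+2rh+O(h^2)>\overline v_1$. So at a feasible point off the face some $t_j$ can be raised, and every optimum lies on the face. There, strict convexity of $\lambda$ gives $\Lambda\le uT$, with equality exactly when every $t_j$ is $0$ or $h$.

Relative to the reference triple, (27) then gives $\Delta\Lambda\le u\Delta T=O(h)\Delta\Lambda$. Hence $\Delta\Lambda\le0$ and $C\ge C^\circ$. Equality forces $\Delta\Lambda=\Delta T=0$. In that case all $t_j\in\{0,h\}$ and $T=h/2$, which describes a partition. Conversely, a partition gives a solution of (26) on the face with cost $C^\circ$. So the optimal value is at most $C^\circ$ if and only if a partition exists.

*Third assertion.* Take the path $0\to1\to2$ with $z_1=z_2=z$, $s_1=0$, and $|p_2|,|q_2|\le3h$. Let the cost be $p_0+2p_2$, so that $\beta=1$ and C2 holds for small $h$. Set $\overline v_1:=1$ and $\underline v_2:=1+2h^2$.

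With $W:=V_1-1=O(h)$ we have $V_2=1+2W$ and $s_2=V_2zW^H$. The two voltage limits read
$$h^2/2-|W|^2\le\operatorname{Re}W\le-|W|^2/2 .$$
They imply $|W|\ge h$ and $\operatorname{Re}W=O(h^2)$, so $|\operatorname{Im}W|\ge h-O(h^2)$. The feasible set thus splits into two disjoint compact parts according to the sign of $\operatorname{Im}W$. Each part contains a strictly feasible point, given by $W=-3h^2\pm2\mathbf ih$. Both limits are active when $|W|=h$ and $\operatorname{Re}W=-h^2/2$, so C1 fails.

On the feasible set,
$$C=p_2+O(h^2)=\sin\theta\cdot\operatorname{Im}W+O(h^2).$$
A minimizer of $L(\cdot;\mu)$ over the part with $\operatorname{Im}W>0$ is a local minimum of OPF($\mu$). For small $h$, its cost exceeds that of every point of the other part by at least $h\sin\theta$. ■

*Proof of Theorem 9:* Join bus 1 to the root by a line of impedance $h^4z$. Join buses 2 and 3 to bus 1 by lines of impedance $z$. Let $s_1=0$, $s_2=h^2$, and $s_3=\mathbf iq$ with $q\in[-h,0]$. The cost is the loss $\sum_{j=0}^3p_j=\sum_jr_j\ell_j$. Let $\overline v_2$ be the value of $v_2$ at $q=-h/2$. Conditions C1 and C2 hold for small $h$.

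By (7), the feasible points are those with $q\le-h/2$, and those with $q<-h/2$ are strictly feasible. At every feasible point the loss is at least $r\ell_3=rq^2/v_3\ge rh^2/8$.

Equations (1a) and (1b) give $v_2=v_1+2rh^2-\ell_2$. At a power flow solution, $v_1=1+O(h^5)$ and $\ell_2=h^4/v_2=h^4+O(h^6)$. Hence
$$\overline v_2=1+2rh^2-h^4+O(h^5).$$

In the relaxation take $q=0$, $\ell_3=0$ and $\ell_1=\ell_2=2h^4$, and determine $S$ and $v$ from (1a) and (1b). Then $S_3=0$, both $|S_1|^2$ and $|S_2|^2$ equal $h^4+O(h^6)$, and $v_1=1+O(h^6)$. All cone inequalities therefore hold. Moreover
$$v_2=1+2rh^2-2h^4+O(h^6)<\overline v_2.$$
This point is feasible for the relaxation and has cost $O(h^4)$, which proves the claim. ■

## References

[1] M. E. Baran and F. F. Wu, "Optimal capacitor placement on radial distribution systems," *IEEE Trans. Power Del.*, vol. 4, no. 1, pp. 725–734, 1989.

[2] K. Bestuzheva and H. Hijazi, "Invex optimization revisited," arXiv:1707.01554, 2017.

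[3] L. Bobo, A. Venzke, and S. Chatzivasileiadis, "Second-order cone relaxations of the optimal power flow for active distribution grids," arXiv:2001.00898, 2020.

[4] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, vol. 31, no. 1, pp. 163–172, 2016.

[5] A. Colot, Y. Chen, B. Cornélusse, J. Cortés, and E. Dall'Anese, "Optimal power flow pursuit via feedback-based safe gradient flow," arXiv:2312.12267, 2023.

[6] M. Cranston, E. Fabes, and Z. Zhao, "Conditional gauge and potential theory for the Schrödinger operator," *Trans. Amer. Math. Soc.*, vol. 307, pp. 171–194, 1988.

[7] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

[8] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification, Parts I and II," *IEEE Trans. Power Syst.*, vol. 28, no. 3, pp. 2554–2572, 2013.

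[9] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Automat. Control*, vol. 60, no. 1, pp. 72–87, 2015.

[10] L. Gan and S. H. Low, "An online gradient algorithm for optimal power flow on radial networks," *IEEE J. Sel. Areas Commun.*, vol. 34, no. 3, pp. 625–638, 2016.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*. San Francisco, CA, USA: Freeman, 1979.

[12] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016, pp. 795–811.

[13] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Syst.*, vol. 31, no. 1, pp. 798–801, 2016.

[14] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 2, pp. 177–189, 2014.

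[15] M. Mešter, "An exact componentwise voltage-monotonicity threshold for radial distribution networks," arXiv:2609.18988, 2026.

[16] Y. Tang, K. Dvijotham, and S. H. Low, "Real-time optimal power flow," *IEEE Trans. Smart Grid*, vol. 8, no. 6, pp. 2963–2973, 2017.

[17] I. Usmanova, Y. As, M. Kamgarpour, and A. Krause, "Log barriers for safe black-box optimization with application to safe reinforcement learning," *J. Mach. Learn. Res.*, vol. 25, 2024.

[18] C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, "Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks," *IEEE Trans. Smart Grid*, vol. 9, no. 2, pp. 953–962, 2018.

[19] F. Zhou and S. H. Low, "Conditions for exact convex relaxation and no spurious local optima," arXiv:2102.11946, 2021.
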